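# Limits of Constant-Latency In-memory Training on Multi-tile Analog Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory computing (AIMC) adds an outer product to a $D\times D$ weight matrix in constant time, but practical devices have only a small number $K$ of conductance states. Multi-tile residual learning (Li et al., 2025) combines $N$ such tiles, and reports precision exponential in $N$ together with a bounded number of pulse cycles per sample. This paper shows that no algorithm can keep up with the gradient stream at that precision and that cost. We consider adding a batch of $B\le D^{0.99}$ random outer products at nearly constant cost per sample. The largest feasible batch is $\tilde\Theta(NK^2)$ on ideal linear devices and $\tilde\Theta(NK)$ on soft-bounds devices, so it grows only linearly with the number of tiles. The lower bounds allow arbitrary tile scaling factors, unlimited digital computation, and a relative squared error of 99%. For fixed $K$ and geometrically scaled tiles, following digital SGD therefore takes $\tilde\Omega(D^{1/3})$ cycles per sample. On linear devices with scaling factor $1/K$, following it within a constant absolute error takes $\tilde\Theta(D)$ cycles per sample. The proofs use the reverse Minkowski theorem and a reduction to two-party communication.

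## 1 Introduction

AIMC accelerators keep a weight matrix in the conductances of a crossbar array. Their appeal for training comes from the *rank update* (Gokmen and Vlasov, 2016): pulses are sent along rows and columns, and every cell at a coincidence moves by one step. Over $B$ samples, SGD asks the array to perform

$$W\leftarrow W+M,\qquad M=XY^\top, \tag{1}$$

where the columns of $X,Y\in\mathbb R^{D\times B}$ are the inputs and the scaled error signals. For sign vectors, a device with unlimited states performs (1) in $B$ pulse cycles, whatever $D$ is.

A real device has a range of only $K$ steps. Li et al. (2025) therefore use the composite weight $\overline W=\sum_n\gamma^nW^{(n)}$. Their bound on the asymptotic training error decreases exponentially with the number of tiles. Their cost analysis charges a number of pulse cycles per sample that is bounded independently of $D$ and of the number of tiles.

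That algorithm passes information between tiles slowly. One might hope that a better transfer rule would make the composite weight act like one high-precision device, at the same cost per sample. We prove that there is no such rule.

### 1.1 Main results

We count pulse cycles only. Reads, digital storage and digital computation are free, and the controller sees the whole batch in advance.

**Q1)** *How large a batch can $N$ tiles absorb at nearly constant cost per sample?*

Let $Q=NK^2$ for ideal linear devices and $Q=NK$ for soft-bounds devices. Splitting the batch among equally scaled tiles handles about $Q$ samples. We show that for any scaling factors, capturing even 1% of the squared norm of $M$ takes

$$\tilde\Omega\big(\min\{B^2/Q,\ \sqrt{BD}\}\big) \tag{2}$$

cycles. Tildes hide powers of $\log D$. The cost is thus superlinear in $B$ throughout $Q\ll B\ll D$. Both endpoints are sharp, since at $B=D$ one can afford to program the array row by row.

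**Q2)** *What does it cost to be more accurate than one tile allows?*

Li et al. recommend $\gamma$ near $1/K$. For this choice on linear devices, we show that a batch of order $K^2\log D$ samples already takes $\Omega(D)$ cycles.

**Our contributions.**

- **C1)** We prove (2) for noiseless, symmetric devices (Theorem 1). The limited number of states alone causes the obstruction.
- **C2)** We prove (2) for all contractive devices with a polynomially bounded composite range (Theorem 2). These include the soft-bounds devices simulated by Li et al.
- **C3)** For linear devices with fixed $K$ and $\gamma=1/K$, we determine the cost of following SGD within a given absolute error, up to logarithms (Theorem 3 and Corollary 2).

### 1.2 Related works

**Training with several devices per weight.** Periodic carry (Agarwal et al., 2017) and PANTHER (Ankit et al., 2020) update devices of different significance in parallel and resolve carries serially. Boybat et al. (2018) use devices of equal significance. Mixed-precision training accumulates gradients digitally (Nandakumar et al., 2020), and Wu et al. (2026b) give empirical reasons to prefer it at scale. The scales $K^2$ and $K$ for a *single* cell are known from synaptic memory models (Fusi and Abbott, 2007).

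**Lower bounds for analog training.** Wu et al. (2024) and Li et al. (2025) prove error floors for single-tile Analog SGD. Wu et al. (2026a) prove a lower bound for Residual Learning in terms of device asymmetry. Xiao et al. (2026) analyze the pulse cost of a calibration procedure. Each of these results concerns a particular algorithm.

**Lattices and communication.** We use the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024). Splitting a lattice at a sublattice of least determinant is a step of the canonical filtration, which they also use. The factor $\sqrt r$ that we extract from rank $r$ is familiar from work on the log-rank conjecture (Lovett, 2016; Rothvoss, 2014). Theorem 2 adapts three further ideas:

- the square-root protocol for disjointness of independent sets (Babai et al., 1986);
- anticoncentration of inner products on large product sets (Chakrabarti and Regev, 2012; Vidick, 2012);
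- subsampling of two-player games (Aaronson et al., 2014).

We prove the versions of these three that we need.

**Contribution relative to prior works.** To our knowledge, no lower bound beyond the rank bound $\Omega(B)$ was known for performing (1) on a composite weight. Our bounds hold for every controller, and they locate the range of batch sizes in which the cost is superlinear.

## 2 Update Dynamics on Multi-tile AIMC Hardware

Throughout, $D\ge3$, $2\le K\le D$ and $1\le B\le D$. We take $N\le D$ unless stated otherwise. Logarithms are natural. The positive constants $c,C$ are absolute, $c_\epsilon,C_\epsilon$ depend only on $\epsilon$, and all may change from line to line.

**Pulse cycles.** There are $N$ tiles $W^{(0)},\dots,W^{(N-1)}\in[-1,1]^{D\times D}$ with real scaling factors $s_n$. The composite weight is $\overline W=\sum_ns_nW^{(n)}$.

A *cycle* selects one tile and two vectors $u,v\in\{-1,0,1\}^D$. Cell $(i,j)$ of that tile receives a pulse of polarity $u_iv_j$, and is unchanged if $u_iv_j=0$. A *schedule* is a sequence of cycles. Stochastic pulse streams, column transfers and write-verify programming all produce schedules.

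**Devices.** We treat two alternative device classes.

**Assumption 1 (Ideal linear devices).** $K$ is even, the states are the multiples of $2/K$ in $[-1,1]$, and a pulse adds $\pm2/K$. A schedule may not push a cell beyond this range.

**Assumption 2 (Contractive devices).** A pulse applies a map $[-1,1]\to[-1,1]$ with Lipschitz constant at most $1-1/K$. The map may depend on the polarity, the tile, the cell, and the index of the cycle within that tile. Moreover, $\sum_n|s_n|\le D^{10}$.

The soft-bounds device $w\mapsto w\pm\frac2K(1\mp w)$ is contractive. Assumption 2 also covers device variation and write noise, provided the realized maps are such contractions and are independent of the batch.

**Update complexity.** Fix the hardware and any initial state $\overline W_0$. Then draw $X,Y\in\{\pm1\}^{D\times B}$ independently and uniformly. Write $x_i,y_j$ for their rows, so that $M_{ij}=\langle x_i,y_j\rangle$. Let $\Delta\overline W=\overline W-\overline W_0$. For $0<\epsilon<1$, define $T_\epsilon(B)$ as the least $r$ such that

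$$\mathbb E\Big[\min_{\text{schedules of at most }r\text{ cycles}}\|\Delta\overline W-M\|_F^2\Big]\le\epsilon BD^2, \tag{3}$$

and as $\infty$ if there is none. Doing nothing has expected error $BD^2$, so $T_\epsilon(B)\ge1$.

The minimum is inside the expectation, so a lower bound on $T_\epsilon$ applies to all controllers, including randomized and closed-loop ones. It is also an optimization lower bound. The objective $f(W)=\frac12\|W-\overline W_0-M\|_F^2$ has condition number one, and reducing its expected value by the factor $\epsilon$ takes at least $T_\epsilon(B)$ cycles.

The following schemes use no transfers between tiles.

**Lemma 1 (Baselines).** *Start from zero tiles with suitable equal scaling factors.*

1. *On linear devices, $T_\epsilon(B)\le B$ if $\epsilon\ge2D^{-2}$ and $B\le N\max\{1,\lfloor K^2/(48\log D)\rfloor\}$.*
2. *On soft-bounds devices, $T_\epsilon(B)\le B$ if $B\le N\lceil\sqrt\epsilon K/2\rceil$.*
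3. *On either device, one tile gives $T_{2/3}(B)\le D$.*

The proof is in Appendix A.

## 3 Lower Bounds for Arbitrary Composite Weights

### 3.1 Linear devices

After $r$ cycles, the net pulse counts of a tile form an integer matrix of rank at most $r$ with entries bounded by $K$. Counting such matrices directly allows about $rD$ bits. The batch has $BD$ bits, so this count gives nothing beyond the rank bound. Two lemmas reduce the relevant count to about $KD\sqrt r+r^2$ bits.

Call a Euclidean lattice *sparse* if each of its sublattices, of any rank, has determinant at least one. Let $\mathcal S(r,\tau)$ be the family of column spaces of matrices $U$ with $D$ rows such that $\|U\|_F^2\le\tau$ and the rows generate a sparse lattice of rank at most $r$. It includes the zero subspace. We write $P_E$ for the orthogonal projection onto $E$, and $\|\cdot\|_*$ for the nuclear norm.

**Lemma 2 (Splitting an integer matrix).** *If $A\in\mathbb Z^{D\times D}$ has rank at most $r$ and $\|A\|_*\le\tau$, then $P_{E^\perp}AP_{F^\perp}=0$ for some $E,F\in\mathcal S(r,\tau)$.*

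**Lemma 3 (Counting subspaces).** *For $1\le r\le D$ and $D\le\tau\le D^3$,*
$$\log|\mathcal S(r,\tau)|\le C(\tau\log^2D+r^2\log D).$$

So each tile can act only through a few possible subspaces, and a random batch is nearly orthogonal to all of them.

**Theorem 1 (Linear devices).** *Under Assumption 1, for all scaling factors and initial states,*
$$T_\epsilon(B)\ge c_\epsilon\min\Big\{\frac{B^2}{NK^2\log^4D},\ \sqrt{\frac{BD}{\log D}}\Big\}.$$

The proofs are in Appendix B.

### 3.2 Contractive devices

Nonlinear devices can produce a matrix of high rank in few cycles, so the preceding argument does not apply. However, a contractive cell essentially depends only on its last $O(K\log D)$ pulses. A row and a column can locate those pulses by exchanging little information.

**Lemma 4 (Locating the last pulses).** *Two players hold independent random vectors $u,v\in\{-1,0,1\}^r$, where $r\le D$. The positions are divided into $N$ ordered blocks. For each $\ell\ge1$, a deterministic protocol finds in every block the last $\ell$ positions with $u_tv_t\ne0$ (all of them, if there are fewer), together with their signs. Its transcript has entropy at most $C\sqrt{rN\ell}\log D$.*

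By contrast, estimating $\langle x_i,y_j\rangle$ requires a transcript of entropy $\Omega(B)$.

**Theorem 2 (Contractive devices).** *Under Assumption 2, for all initial states,*
$$T_\epsilon(B)\ge\frac{c_\epsilon}{\log^3D}\min\Big\{\frac{B^2}{NK},\ \sqrt{BD}\Big\}.$$

### 3.3 Consequences for update latency

**Corollary 1 (Cycles per sample).** *Let $Q=NK^2$ under Assumption 1 and $Q=NK$ under Assumption 2.*

1. *If $T_\epsilon(B)\le\lambda B$, then $B\le C_\epsilon\lambda Q\log^4D$ or $B\ge c_\epsilon D/(\lambda^2\log^8D)$.*
2. *If $Q\le D$ and $T_\epsilon(B)\le\lambda B$ for all $B\le D$, then $\lambda\ge c_\epsilon(D/Q)^{1/3}/\log^4D$.*
3. *If $s_n=s_0\gamma^n$ with $0<\gamma\le1/2$ and $0<s_0\le D^9$, both statements hold for any number of tiles, with $N$ replaced by $\lceil12\log_2D\rceil$ in $Q$.*

The proofs of Lemma 4, Theorem 2 and Corollary 1 are in Appendix C.

Part 1 and Lemma 1 answer Q1: equal scaling factors without transfers are optimal up to logarithms. Part 2 applies to any controller that spends $\lambda$ cycles per sample and keeps relative squared error $\epsilon$ on every prefix of the stream.

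**Remark 1.** By part 3, a geometrically scaled composite weight can follow the stream at constant cost only if $K=\tilde\Omega(\sqrt D)$ on linear devices, or $K=\tilde\Omega(D)$ on soft-bounds devices. Up to logarithms, these are the values at which one tile already suffices.

## 4 A Tight Bound for the Recommended Scaling Factor

When $\gamma$ is near $1/K$, all the tiles finer than a given tile together cannot offset one of its steps. They must then store a remainder of the target modulo that step, and this remainder has high rank.

**Theorem 3 (Carries take linear time).** *Suppose Assumption 1 holds and $s_n=s_0\gamma^n$, where $s_0>0$, $1/\gamma$ is a positive integer, and $K\gamma\le1.8(1-\gamma)$. For any number of tiles and any initial state,*
$$B\ge C\gamma^{-2}\log D\ \text{ and }\ \epsilon\le\frac{c\gamma^2}{\log D}\quad\Longrightarrow\quad T_\epsilon(B)\ge cD.$$

The condition on $\gamma$ holds for $\gamma=1/K$ with $K\ge4$. It also holds for the pairs $(K,\gamma)=(4,0.2)$ and $(16,0.1)$ that appear in Li et al.

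Say that a controller *tracks within $\eta$ at cost $\lambda$* if, after every $B\le D$ samples, it has used at most $\lambda B$ cycles and $\mathbb E\|\Delta\overline W-M\|_F^2\le\eta^2D^2$.

**Corollary 2 (Optimal tracking cost).** *Under Assumption 1, fix $K\ge4$ and let $s_n=s_0K^{-n}$. Let $1\le\eta^2\le cD/(K^2\log D)$. Tracking within $\eta$ requires cost $\Omega_K(D/(\eta^2\log D))$. From zero tiles, with suitable $s_0$ and $N=O(\log D)$, cost $O_K(D\log D/\eta^2)$ suffices.*

The upper bound accumulates digitally and rewrites the rows periodically, in the manner of mixed-precision training. In this setting, parallel rank updates improve on it by at most logarithmic factors. The proofs are in Appendix D.

## 5 Conclusions and Limitations

Adding tiles increases the number of representable weights exponentially. It increases the batch that can be absorbed at nearly constant cost per sample only linearly. The obstruction is specific to *sums* of tiles: two arrays read in series can hold $X$ and $Y$ after $2B$ cycles.

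Our bounds concern the speed of updates, so they do not contradict asymptotic convergence guarantees. They are asymptotic in $D$, with constants too large to predict the latency of present arrays. Pulsing all tiles simultaneously can save a factor of at most $N$. Devices with a constant step that deliberately clip at the boundary are not covered. For general scaling factors the thresholds are sharp, but we have not determined the exact cost between them.

---

# Supplementary Materials

## A Useful Lemmas

### A.1 Cited results

We write $\|\cdot\|$ for the Euclidean or operator norm. Here $x$ is a uniform vector in $\{\pm1\}^B$.

- **(F1) Reverse Minkowski theorem** (Regev and Stephens-Davidowitz, 2024). A sparse lattice $\Gamma$ of rank $d\ge1$ satisfies $\sum_{z\in\Gamma}e^{-\pi t^2\|z\|^2}\le3/2$ for $t=10(\log d+2)$.
- **(F2)** A uniform $D\times B$ sign matrix with $B\le D$ satisfies $\mathbb E\|Y\|^2\le CD$.
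- **(F3) Hanson–Wright inequality.** For an orthogonal projection $P$ and $|t|\le c$, $\log\mathbb Ee^{t(x^\top Px-\operatorname{tr}P)}\le Ct^2B$.
- **(F4) Convex concentration.** If $g$ is convex and $\beta$-Lipschitz, then $\log\mathbb Ee^{t(g(x)-\mathbb Eg(x))}\le Ct^2\beta^2$ for all real $t$.
- **(F5) Symmetrization and Massart's lemma.** Take at most $e^R$ functions $f$, where $R\ge1$ and $|f|\le\bar f$. For independent copies $y_1,\dots,y_k$ of $y$, $\mathbb E\max_f|\frac1k\sum_lf(y_l)-\mathbb Ef(y)|\le C\sqrt{R\,\mathbb E\bar f(y)^2/k}$.
- **(F6) Matrix Chernoff inequality** (Tropp, 2015). For independent copies $y_l$ of any random $y\in\{\pm1\}^B$, $\mathbb E\|\frac1k\sum_ly_ly_l^\top\|\le2\|\mathbb Eyy^\top\|+(B\log B)/k$.

For (F2)–(F5), see Vershynin (2018) and Boucheron et al. (2013).

### A.2 Proof of Lemma 1

For parts 1 and 2, set $s_n=K/2$. Divide the batch evenly among the tiles and apply each sample in one cycle.

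In part 1, a tile with one sample cannot overflow. Now suppose it has $b\le K^2/(48\log D)$ samples. By the maximal Hoeffding inequality, a given cell would leave its range with probability at most $2e^{-K^2/(8b)}\le2D^{-6}$. There are at most $D^3$ cells. Use the empty schedule if any would overflow; otherwise the update is exact. The expected error is at most $2D^{-3}B^2D^2\le2D^{-2}\cdot BD^2$.

In part 2, a sample followed by $a$ others on its tile has coefficient $(1-2/K)^a\ge1-\sqrt\epsilon$, because $a\le\sqrt\epsilon K/2$. Different samples are uncorrelated, so the mean squared error of an entry is at most $\epsilon B$.

In part 3, make the first step worth $\mathbb E|M_{ij}|$, and write the signs of one row per cycle, with $\operatorname{sign}0=1$. The mean squared error of an entry is $B-(\mathbb E|M_{ij}|)^2$. This is at most $2B/3$, by Hölder's inequality and $\mathbb EM_{ij}^4\le3B^2$. ∎

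## B Proof of Theorem 1

### B.1 Main proof

Suppose (3) holds for $r$. We may assume $r\le D$, since otherwise the bound is immediate.

Consider a schedule that spends $r_n$ cycles on tile $n$, and let $A_n$ be that tile's matrix of net pulse counts. It has integer entries bounded by $K$ and rank at most $r_n$. Hence $\|A_n\|_*\le\tau_n:=KD\sqrt{r_n}$.

Apply Lemma 2 to each tile with $r_n\ge1$, and put $E=\sum_nE_n$ and $F=\sum_nF_n$. Since $\Delta\overline W$ is a linear combination of the $A_n$, we have $P_{E^\perp}\Delta\overline WP_{F^\perp}=0$. Therefore

$$\|\Delta\overline W-M\|_F^2\ge\|P_{E^\perp}MP_{F^\perp}\|_F^2\ge\|M\|_F^2-\|Y\|^2\|P_EX\|_F^2-\|X\|^2\|P_FY\|_F^2. \tag{4}$$

Let $\mathcal F$ be the family of all sums $\sum_{n:r_n\ge1}E_n$ with $E_n\in\mathcal S(r_n,\tau_n)$ and $\sum_nr_n\le r$. This family does not depend on the batch, and its members have dimension at most $r$. There are at most $(2D)^r$ allocations $(r_n)$. Each satisfies $\sum_n\sqrt{r_n}\le\sqrt{Nr}$ and $\sum_nr_n^2\le r^2$. By Lemma 3,

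$$\log|\mathcal F|\le C\big(KD\sqrt{Nr}\log^2D+r^2\log D\big).$$

For a fixed subspace $E$, a uniform sign vector $z\in\mathbb R^D$ and a standard Gaussian vector $g$,

$$\mathbb Ee^{\|P_Ez\|^2/4}=\mathbb E_g\mathbb E_ze^{\langle P_Eg,z\rangle/\sqrt2}\le\mathbb E_ge^{\|P_Eg\|^2/4}=2^{\dim E/2}.$$

The columns of $X$ are independent, so Jensen's inequality gives
$$\mathbb E\max_{E\in\mathcal F}\|P_EX\|_F^2\le4\log|\mathcal F|+2rB.$$
The same holds for $Y$. Take expectations in (4), using (F2) and the independence of $X$ and $Y$:

$$(1-\epsilon)BD^2\le CD\big(KD\sqrt{Nr}\log^2D+r^2\log D+rB\big).$$

One of the three terms in parentheses is thus at least $c_\epsilon BD$. The first two cases give the two bounds in the theorem. The third gives $r\ge c_\epsilon D\ge c_\epsilon\sqrt{BD}$. ∎

### B.2 Proof of Lemma 2

Assume $d=\operatorname{rank}A\ge1$. The singular value decomposition gives $A=UV^\top$, with $U,V\in\mathbb R^{D\times d}$ of rank $d$ and $\|U\|_F^2=\|V\|_F^2=\|A\|_*$.

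Let $\Lambda$ be the additive group generated by the rows of $U$. The injective map $V$ sends $\Lambda$ into $\mathbb Z^D$. So $\Lambda$ is a lattice, and the rows of $V$ lie in its dual.

Choose a sublattice $\Lambda_1\subseteq\Lambda$ of least determinant among all ranks, with $\det\{0\}=1$. It exists because only finitely many sublattices have determinant at most one. Let $S$ be its span. By minimality, $\Lambda_1=\Lambda\cap S$.

*The lattice $P_{S^\perp}\Lambda$ is sparse.* Each of its sublattices is the projection of some $\Lambda'$ with $\Lambda_1\subseteq\Lambda'\subseteq\Lambda$. Its determinant is $\det\Lambda'/\det\Lambda_1\ge1$.

*The dual $\Lambda_1^*$, taken within $S$, is sparse.* It suffices to check primitive sublattices $\Gamma\subseteq\Lambda_1^*$. For these, the standard duality identity gives $\det\Gamma=\det(\Lambda_1\cap\Gamma^\perp)/\det\Lambda_1\ge1$.

The rows of $UP_{S^\perp}$ lie in the first lattice, and the rows of $VP_S$ lie in the second. Both matrices have squared Frobenius norm at most $\tau$. Their column spaces $E$ and $F$ therefore belong to $\mathcal S(r,\tau)$. Finally,
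$$A=(UP_{S^\perp})V^\top+U(VP_S)^\top,$$
which gives $P_{E^\perp}AP_{F^\perp}=0$. ∎

### B.3 Proof of Lemma 3

Suppose the rows of $U$ generate a sparse lattice of rank $d$, with $1\le d\le r$. Choose $d$ rows that span a parallelepiped of maximum volume, and let $G$ be their Gram matrix. Let $z_i\in\mathbb R^d$ be the coordinates of row $i$ in this basis.

By Cramer's rule, $\|z_i\|_\infty\le1$. Also $\sum_iz_i^\top Gz_i\le\tau$. The tuple $(z_i)$ determines the column space of $U$, so we count these tuples.

*The coordinate lattice.* The $z_i$ generate a lattice $\Gamma\supseteq\mathbb Z^d$ that is sparse in the inner product $G$. By sparsity and Hadamard's inequality, $[\Gamma:\mathbb Z^d]\le\sqrt{\det G}\le\tau^{d/2}$. The standard dual of $\Gamma$ is a sublattice of $\mathbb Z^d$ with the same index.

In Hermite normal form, a sublattice of index $I$ has at most $I^d$ choices of diagonal. Each diagonal has at most $I^{d-1}$ completions. Summing over $I\le\tau^{d/2}$ leaves at most $\tau^{d^2}$ choices of $\Gamma$.

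*The inner product.* Put $\xi=1/(2D^3)$. Round the entries of $G$ symmetrically to multiples of $\xi$, and add $d\xi$ to the diagonal. The resulting matrix $G'$ satisfies $0\preceq G'-G$ and $\|G'-G\|\le2d\xi$. Hence $\Gamma$ is still sparse under $G'$, and
$$\sum_iz_i^\top G'z_i\le\tau+2d^2D\xi\le\tau+1.$$
The entries of $G$ are bounded by $\tau$, so there are at most $(C\tau D^3)^{d^2}$ choices of $G'$.

*The rows.* Fix a pair $(\Gamma,G')$ that arises in this way. By (F1), the number of tuples in $\Gamma^D$ with $\sum_iz_i^\top G'z_i\le\tau+1$ is at most

$$e^{\pi t^2(\tau+1)}\Big(\sum_{z\in\Gamma}e^{-\pi t^2z^\top G'z}\Big)^D\le e^{\pi t^2(\tau+1)}(3/2)^D.$$

Multiply the three counts, sum over $d$, and use $D\le\tau\le D^3$. ∎

## C Proof of Theorem 2 and Corollary 1

### C.1 Main proof

Let $\mathcal U,\mathcal V$ be finite label sets and $\Phi:\mathcal U\times\mathcal V\to[-1,1]$. For distributions $\rho,\nu$ on $\{\pm1\}^B$, define

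$$\operatorname{val}(\rho,\nu)=\max_{a(\cdot),\,b(\cdot)}\mathbb E_{x\sim\rho,\,y\sim\nu}\big[\Phi(a(x),b(y))\langle x,y\rangle\big],$$

where $x$ and $y$ are independent. Let $\mu$ be the uniform distribution, and let $\mu_X,\mu_Y$ be the empirical distributions of the rows of $X,Y$.

A schedule may choose the pulses on row $i$ using the whole batch. The next lemma shows that using only $x_i$ is nearly as good.

**Lemma 5 (Removing dependence on the batch).** *Suppose $|\mathcal U|,|\mathcal V|\le e^R$ with $R\ge1$. For fixed $\nu$, with $\sigma=\|\mathbb E_\nu yy^\top\|$,*
$$\mathbb E\operatorname{val}(\mu_X,\nu)\le\operatorname{val}(\mu,\nu)+C\sqrt{\sigma R\log D}\,(B/D)^{1/4}.$$

**Lemma 6 (Estimating an inner product).** *Let $\Pi$ be the transcript of a deterministic protocol on independent $x,y\sim\mu$, and let $H(\Pi)$ be its entropy. Then*
$$\mathbb E\big[(\mathbb E[\langle x,y\rangle\mid\Pi])^2\big]\le C\sqrt{B\,H(\Pi)}.$$

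Suppose (3) holds for $r$, and again assume $r\le D$.

**Labels.** Cycles on different tiles commute. List a schedule tile by tile, and pad it with idle positions to length $r$. The label $a_i$ of row $i$ consists of $i$, the allocation $(r_n)$, and that row's $r$ pulse symbols. The label $b_j$ of column $j$ consists of $j$ and that column's $r$ pulse symbols. There are at most $(r+N)^{\min(r,N)}$ allocations, so we may take $R\le Cr\log D$.

Set $\ell=\lceil K\log(2D^{10})\rceil$. A pair of labels names a cell and specifies its pulses in every tile. Let $\Psi(a,b)$ be the composite increment obtained by applying only the last $\ell$ of those pulses in each tile, starting from the initial state. By contraction,

$$|\Psi(a_i,b_j)-\Delta\overline W_{ij}|\le2e^{-\ell/K}\sum_n|s_n|\le1.$$

Let $[\cdot]$ denote clipping to $[-L\sqrt B,L\sqrt B]$, and define $\Phi=[\Psi]/(L\sqrt B)$. The constant $L$ is chosen below.

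**An accurate schedule gives a large value.** For real $w,m$,

$$m^2-(w-m)^2\le2[w]m+m^2\mathbf 1\{|m|>L\sqrt B\}.$$

If $|m|\le L\sqrt B$, this holds because clipping moves $w$ toward $m$. Otherwise, bound the left side by $m^2$ when $wm\ge0$, and by $2wm\le2[w]m$ when $wm<0$.

For any labels, $D^{-2}\sum_{ij}\Phi(a_i,b_j)M_{ij}\le\operatorname{val}(\mu_X,\mu_Y)$. Indeed, given the column labels, a best label for row $i$ can be chosen as a function of $x_i$. The same argument then applies to the columns.

Apply the pointwise inequality with $w=\Delta\overline W_{ij}$ and $m=M_{ij}$, and average. Since $\mathbb E|M_{ij}|\le\sqrt B$ and $\mathbb EM_{ij}^4\le3B^2$,

$$1-\epsilon\le\frac{2L}{\sqrt B}\,\mathbb E\operatorname{val}(\mu_X,\mu_Y)+\frac2{\sqrt B}+\frac3{L^2}.$$

Take $L^2=12/(1-\epsilon)$. If $B<64/(1-\epsilon)^2$, the theorem follows from $r\ge1$. Otherwise

$$\mathbb E\operatorname{val}(\mu_X,\mu_Y)\ge c_\epsilon\sqrt B. \tag{5}$$

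**A short schedule gives a small value.** Fix label maps $a(\cdot),b(\cdot)$, and draw $x,y\sim\mu$ independently. The players announce $i$, $j$ and $(r_n)$. These announcements have entropy at most $C\min(r,N)\log D$, and the inputs remain independent given them.

The players then run the protocol of Lemma 4. The full transcript determines $\Phi$ and has entropy at most $C\sqrt{rN\ell}\log D$. Lemma 6 and the Cauchy–Schwarz inequality give
$$\operatorname{val}(\mu,\mu)\le C\big(B\sqrt{rN\ell}\log D\big)^{1/4}.$$

Apply Lemma 5 with $\nu=\mu_Y$, for which $\mathbb E\sigma\le C$ by (F2). Apply it again with the players exchanged and $\nu=\mu$. This yields

$$\frac{\mathbb E\operatorname{val}(\mu_X,\mu_Y)}{\sqrt B}\le C\Big(\frac{\sqrt{rN\ell}\log D}{B}\Big)^{1/4}+C\Big(\frac{r^2\log^4D}{BD}\Big)^{1/4}.$$

By (5), one of the two terms is at least $c_\epsilon$. Since $\ell\le CK\log D$, Theorem 2 follows. ∎

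**Proof of Corollary 1.** Both theorems imply
$$\lambda\ge c_\epsilon\min\{B/Q,\sqrt{D/B}\}/\log^4D.$$
This is part 1. Taking $B=\lceil D^{1/3}Q^{2/3}\rceil$ gives part 2.

For part 3, delete the tiles with $n\ge N'=\lceil12\log_2D\rceil$. Each entry of $\Delta\overline W$ changes by at most $4D^{-3}$. For $D\ge C_\epsilon$, we have $N'\le D$, and the remaining tiles satisfy (3) with $(1+\epsilon)/2$ in place of $\epsilon$. Apply the theorems to them. Smaller $D$ is absorbed in the constants, since $T_\epsilon\ge1$. ∎

### C.2 Proof of Lemma 4

Scan each block backward, and leave it once $\ell$ coincidences have been found. At a scanned position $t$, let $p_t$ and $q_t$ be the probabilities of $u_t\ne0$ and $v_t\ne0$, given the transcript so far. The player with the smaller probability announces their symbol, with ties going to the first player. If that symbol is nonzero, the other player announces theirs. Set $p_t=q_t=0$ at positions that are not scanned.

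Conditioning on a transcript preserves independence. A coincidence at $t$ therefore has conditional probability $p_tq_t$. At most $N\ell$ coincidences are found, so $\mathbb E\sum_tp_tq_t\le N\ell$. With $\theta_t=\min(p_t,q_t)$, the Cauchy–Schwarz inequality gives $\mathbb E\sum_t\theta_t\le\sqrt{rN\ell}$.

A step has one outcome of probability $1-\theta_t$ and at most six others. Its conditional entropy is at most
$$\theta_t\log(6e/\theta_t)\le\theta_t\log(6eD)+1/D.$$
The chain rule bounds the total entropy by $\sqrt{rN\ell}\log(6eD)+r/D$. ∎

### C.3 Proof of Lemma 5

Note that $\sigma\ge1$. For a label map $b$, put
$$g_b(x)=\max_{a\in\mathcal U}\mathbb E_{y\sim\nu}\big[\Phi(a,b(y))\langle x,y\rangle\big].$$
Then $\operatorname{val}(\rho,\nu)=\max_b\mathbb E_\rho g_b$.

Let $k=\lceil\sqrt{BD}\rceil\ge B$. Draw $y'_1,\dots,y'_k\sim\nu$, independently of each other and of $X$. For $\mathbf b\in\mathcal V^k$, put
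$$h_{\mathbf b}(x)=\max_{a\in\mathcal U}\frac1k\sum_l\Phi(a,\mathbf b_l)\langle x,y'_l\rangle.$$

For fixed $b$ and $x$, take $\mathbf b=(b(y'_l))_l$. By (F5), with envelope $|\langle x,y\rangle|$,

$$\mathbb E_{y'}|h_{\mathbf b}(x)-g_b(x)|\le C\sqrt{R\sigma B/k}. \tag{6}$$

Given $y'$, every $h_{\mathbf b}$ is convex and $\beta$-Lipschitz, where $\beta^2=\|\frac1k\sum_ly'_l(y'_l)^\top\|$. By (F6), $\mathbb E\beta^2\le C\sigma\log D$. There are at most $e^{Rk}$ functions $h_{\mathbf b}$, and the rows of $X$ are independent. So (F4) and the sub-Gaussian maximal inequality give

$$\mathbb E\max_{\mathbf b}\big(\mathbb E_{\mu_X}h_{\mathbf b}-\mathbb E_\mu h_{\mathbf b}\big)\le C\sqrt{\sigma Rk\log D/D}. \tag{7}$$

Now let $b$ be optimal for $(\mu_X,\nu)$. It depends on $X$ but not on $y'$, so (6) applies conditionally on $X$. Pass from $\mathbb E_{\mu_X}g_b$ to $\mathbb E_{\mu_X}h_{\mathbf b}$ by (6), then to $\mathbb E_\mu h_{\mathbf b}$ by (7), and then to $\mathbb E_\mu g_b\le\operatorname{val}(\mu,\nu)$ by (6). With our choice of $k$, each error has the stated order. ∎

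### C.4 Proof of Lemma 6

Let $\rho$ be a distribution on the cube, with mean $m$, covariance $\Sigma$ and relative entropy $\kappa=\mathrm{KL}(\rho\|\mu)\le B$. We use the inequality $\mathbb E_\rho f\le\kappa+\log\mathbb E_\mu e^f$.

Taking $f=\langle m,x\rangle$ gives $\|m\|^2\le2\kappa$. Next, let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue below one. Take $f=t(\operatorname{tr}P-x^\top Px)$ with $t=c\sqrt{\kappa/B}$. By (F3),
$$\operatorname{tr}P-\mathbb E_\rho x^\top Px\le C\sqrt{B\kappa},$$
which is also trivially true when $\kappa=0$. The positive part $J=(I-\Sigma)_+$ therefore satisfies

$$\operatorname{tr}J=\operatorname{tr}P-\mathbb E_\rho x^\top Px+\|Pm\|^2\le C\sqrt{B\kappa}.$$

Given $\Pi$, the pair $(x,y)$ is uniform on a product set. Use the notation above for the conditional law of $x$, and primes for that of $y$. Then $\mathbb E(\kappa+\kappa')=H(\Pi)$. Since $\Sigma\succeq I-J\succeq0$ and $\Sigma'\succeq I-J'\succeq0$,

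$$\operatorname{Var}(\langle x,y\rangle\mid\Pi)\ge\operatorname{tr}(\Sigma\Sigma')\ge\operatorname{tr}\big((I-J)(I-J')\big)\ge B-\operatorname{tr}J-\operatorname{tr}J'.$$

Average over $\Pi$ and apply Jensen's inequality. The claim follows from the law of total variance, since $\langle x,y\rangle$ has mean zero and variance $B$. ∎

## D Proof of Theorem 3 and Corollary 2

**Isolating the fine tiles.** Extend the tile index to all integers by adding zero tiles with scaling factors $s_0\gamma^n$. Choose $n$ so that the step $\delta=2s_n/K$ satisfies
$$\gamma\sqrt{B/\log D}<\delta\le\sqrt{B/\log D}.$$
By taking the constant $C$ in the theorem large, we may assume that $\delta$ and $D$ exceed any given absolute constant.

Let $Z=\delta^{-1}\sum_{l>n}s_lW^{(l)}$, and let $Z_0$ be its initial value. Three properties hold.

- The entries of $Z$ and $Z_0$ are at most $K\gamma/(2(1-\gamma))\le0.9$ in absolute value.
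- $Z\equiv\overline W/\delta\pmod1$, because $1/\gamma$ is an integer.
- After $r$ cycles, $\operatorname{rank}(Z-Z_0)\le r$.

**A test function.** There are real trigonometric polynomials $p,q$, of period one and mean zero, and a constant $a>0$ such that

$$zp(z)-q(z)\ge a\qquad\text{for }|z|\le0.9. \tag{8}$$

To construct them, take a nonzero, continuous, odd, 1-periodic function $\psi$. Choose it to vanish at distance $0.1$ or more from the integers, and to satisfy $z\psi(z)\ge0$ on $[-\frac12,\frac12]$.

Let $\chi$ be the periodic extension of $z\psi(z)$ from that interval, and let $2a>0$ be its mean. Then $z\psi(z)=\chi(z)$ for $|z|\le0.9$. By Fejér's theorem, choose mean-zero $p$ and $q$ uniformly within $a/2$ of $\psi$ and $\chi-2a$, respectively. This gives (8). Let the constant $k_0$ bound their degrees.

**The target looks random modulo $\delta$.** Put $\Theta=(\overline W_0+M)/\delta$. Fix $i\ne i'$, $j\ne j'$, and integers $k_1,\dots,k_4\in[-k_0,k_0]$ that are not all zero. The quantity
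$$\frac{2\pi}\delta\big(k_1M_{ij}+k_2M_{ij'}+k_3M_{i'j}+k_4M_{i'j'}\big)$$
is a sum of $B$ independent copies of a symmetric variable $\omega$.

The four sign products in $\omega$ are uncorrelated, so $\mathbb E\omega^2\ge4\pi^2/\delta^2$. Also $|\omega|\le8\pi k_0/\delta\le1$. Since $0\le\cos t\le1-t^2/3$ for $|t|\le1$,
$$|\mathbb Ee^{\mathrm i\omega}|^B\le e^{-4\pi^2B/(3\delta^2)}\le D^{-13}.$$

Expand $p$ and $q$ in exponentials. The fixed matrix $\overline W_0$ contributes only phases. It follows that each of
$$\mathbb Ep(\Theta_{ij}),\qquad\mathbb Eq(\Theta_{ij}),\qquad\mathbb E\big[p(\Theta_{ij})p(\Theta_{ij'})p(\Theta_{i'j})p(\Theta_{i'j'})\big]$$
is $O(D^{-13})$.

Let $V_{ij}=p(\Theta_{ij})$, and write $\|\cdot\|_{S_t}$ for the Schatten $t$-norm. At most $2D^3$ terms of $\operatorname{tr}((VV^\top)^2)$ repeat a row or a column. Hence

$$\mathbb E\|V\|_{S_4}^4\le CD^3. \tag{9}$$

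**The rank bound.** Suppose (3) holds for $r$, and take an optimal schedule for each batch. The functions $p,q$ are periodic and Lipschitz, so (8) gives
$$Z_{ij}V_{ij}-q(\Theta_{ij})\ge a-C|\Delta\overline W_{ij}-M_{ij}|/\delta.$$

Sum over the cells and take expectations. The matrix $Z_0$ is fixed, and $\sqrt{\epsilon B}/\delta\le\sqrt{\epsilon\log D}/\gamma$. For a small enough constant $c$ in the hypothesis on $\epsilon$,

$$\mathbb E\langle Z-Z_0,V\rangle\ge D^2\big(a-C\sqrt{\epsilon B}/\delta-CD^{-13}\big)\ge aD^2/2.$$

On the other hand, Hölder's inequality and the bound on the rank give
$$\langle Z-Z_0,V\rangle\le\|Z-Z_0\|_{S_{4/3}}\|V\|_{S_4}\le r^{1/4}\|Z-Z_0\|_F\|V\|_{S_4}\le2Dr^{1/4}\|V\|_{S_4}.$$
With (9), this yields $aD^2/2\le Cr^{1/4}D^{7/4}$. Thus $r\ge cD$. ∎

**Proof of Corollary 2.** For the lower bound, take $B=\lceil C'K^2\eta^2\log D\rceil$ with $C'$ a large absolute constant, and $\epsilon=\eta^2/B$. The restriction on $\eta$ ensures $B\le D$. Theorem 3 gives $\lambda B\ge cD$.

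For the upper bound, make the finest step equal to one. Every integer in $[-D,D]$ has a base-$K$ expansion with $O(\log D)$ digits in $\{-K/2,\dots,K/2\}$. One row of one tile can be set to any values in at most $K$ cycles.

After every $\lceil\eta^2\rceil$ samples, write the exact running sum, using $O(KD\log D)$ cycles. At any time at most $\lceil\eta^2\rceil-1\le\eta^2$ samples are unwritten. The mean squared error of each entry is therefore at most $\eta^2$. ∎
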